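\documentclass[runningheads,envcountsame]{llncs}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\imp}{\rightarrow}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\A}{\mathcal A}
\newcommand{\KK}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\M}{\widehat K}
\newcommand{\LKH}{\mathcal L_{\mathit{KH}}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\Y}{\mathsf Y}
\newcommand{\Kw}{\mathit{Kw}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\val}{\mathit{val}}
\newcommand{\prof}{\mathit{prof}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\cut}{\mathit{cut}}
\newcommand{\sort}{\mathit{sort}}
\newcommand{\hub}{\mathit{hub}}
\newcommand{\out}{\mathit{out}}
\newcommand{\inn}{\mathit{in}}
\newcommand{\tile}{\mathit{tile}}
\newcommand{\sel}{\mathit{sel}}
\newcommand{\Ax}{\mathit{Ax}}
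\newcommand{\dia}[1]{\langle #1\rangle}

\begin{document}
\title{Synthesis of Repair and State Recovery for Byzantine Agents: Decidable with Preconditions, Undecidable without}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Synthesis of Repair and State Recovery}
\institute{}
\maketitle

\begin{abstract}
The hope updates of van Ditmarsch, Fruzsa, Kuznets, and Schmid make it possible to verify a given mechanism for repairing byzantine agents and recovering their states. We ask whether such a mechanism can be constructed from its requirements. A specification consists of an assumption and a goal about knowledge and hope. It is realized by a finite update that, applied once to any model of the assumption, establishes the goal whichever of its actions occurs. If actions may have preconditions, we show that realizability is decidable in elementary time and that a realizing update can be computed, also when the update must not reveal information. In particular, it is decidable whether one S5 action model can make a given epistemic formula common knowledge in all models of an assumption. Without preconditions and with at least two agents, realizability is undecidable for public, private, and factual hope updates alike. The decision procedure rests on a result of independent interest: it is decidable whether a monotone system of implications in multi-agent S5 has a solution in ordinary, fixpoint-free formulas.
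\end{abstract}

\section{Introduction and Overview}\label{sec:intro}

\paragraph*{State of the art.}
The epistemic analysis of distributed systems~\cite{FHMV} was extended to fully byzantine agents in~\cite{KPSF}. That work introduced the \emph{hope} modality, which later received a normal modal logic~\cite{newhope}. Van Ditmarsch, Fruzsa, Kuznets, and Schmid~\cite{repair} added dynamics in order to model \emph{fault detection, isolation, and recovery} (FDIR). Their \emph{hope updates} change which agents are correct, either publicly or privately, and may also change facts. They resemble action models~\cite{BMS,LCC}, but their actions have no preconditions.

The reduction axioms of~\cite{repair} solve the \emph{verification} problem: one can decide whether a given update has a given effect. Finding the update is left to the designer. The need for it is raised in~\cite[Sect.~3.2]{repair}, which calls for concrete update formulas that maintain or restore a bound on the number of faulty agents. The general form of this question is the \emph{synthesis} problem. Given an assumption about the system and a goal, is there one update that establishes the goal in every system satisfying the assumption?

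Synthesis has been studied for action models~\cite{Hales}, for arrow update models~\cite{arrow}, and for consistent belief increase~\cite{SKC}. There, the goal is a modal formula that has to hold after \emph{designated} actions. It constrains the updated model to a bounded depth only, and the update can be built by recursion on the goal. An FDIR mechanism must instead meet its goal after \emph{every} action, since each action that an agent considers possible is one that the mechanism may really perform. This requirement is circular: an action added to keep some agent uncertain must itself achieve the goal, and may call for further actions. The problem also differs from epistemic planning~\cite{BA,Achilleos}, where the initial model and the available updates are given.

Two recent results suggest that the problem is hard. A public hope update is a substitution, so finding one is a kind of unification problem, and Pawlowski~\cite{Paw} has shown that unification in the modal logic K is undecidable. (For K with the universal modality this was known from~\cite{WZ}.) An update can also be viewed as a labeling rule of finite but unspecified radius, and Reznik~\cite{Reznik} has shown that the existence of such a rule for given local constraints is undecidable even on trees.

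\paragraph*{Our contribution.}
We settle the decidability of synthesis for the three mechanisms of~\cite{repair} and for their extension by preconditions.
\begin{enumerate}
\item \emph{With preconditions, synthesis is decidable} in elementary time, for any number of agents (Theorem~\ref{thm:guarded}). If a suitable update exists, one can be computed that has at most exponentially many actions and preconditions of elementarily bounded modal depth. The specification may forbid the update to reveal information to any chosen set of agents. As a consequence, the synthesis of ordinary S5 action models that make a given epistemic formula common knowledge is decidable (Corollary~\ref{cor:ck}).
\item \emph{Without preconditions, synthesis is undecidable} for two or more agents. This holds for public hope updates, for private ones, and for those with factual change (Theorem~\ref{thm:undec} and Corollary~\ref{cor:undec}). Decidability is regained for goals in which knowledge after the update occurs only positively (Proposition~\ref{prop:positive}).
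\end{enumerate}
Thus the larger class of mechanisms is the one whose design can be automated.

A small example shows what preconditions are for. Agent $a$ has lost a bit $p$ of which agent $b$ holds a copy. We want $a$ to become correct and to hold the lost bit in a register $q$ that she can read. The assumption and the goal are
\[
K_bp\lor K_b\neg p
\qquad\text{and}\qquad
\neg H_a\bot\land(q\eq\Y p)\land(K_aq\lor K_a\neg q),
\]
where $\neg H_a\bot$ says that $a$ is correct and $\Y p$ that $p$ held before the update. Without preconditions this is impossible. A $p$-world and a $\neg p$-world that $a$ cannot distinguish remain indistinguishable after any one action, although they need different values of $q$. With preconditions it is easy: take two distinguishable actions with preconditions $p$ and $\neg p$, which repair $a$ and set $q$ accordingly.

In general the preconditions cannot be read off the specification in this way. We describe them by a monotone system of implications. Such a system has a greatest fixpoint in each model, but we need a solution in finite formulas that works in all models, that is, a fixpoint-free inductive invariant. Our main technical result is that its existence is decidable (Theorem~\ref{thm:monotone}). The closest results known to us are the decidability of boundedness~\cite{BOW} and of modal separability of fixpoint formulas~\cite{JK}. Neither answers our question directly, as an invariant need not define the fixpoint and a separator need not be inductive. From delay games on words~\cite{HKT,KZ} we borrow the idea of replacing unspecified lookahead by finitely many types of long blocks. We carry it out on undirected trees, where information also flows backwards.

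Our undecidability proof shares its outer pattern with~\cite{Paw}: a hub sees all relevant worlds, finitely many instances of a scheme suffice, and a definable independent set merges them into one substitution. A private update, however, also multiplies the worlds, and this destroys schemes expressing that successors are unique. The new ingredient is a scheme that survives the product with every frame of actions and still enforces a grid.

\paragraph*{Paper organization.}
Section~\ref{sec:logic} defines updates and specifications. Section~\ref{sec:with} treats synthesis with preconditions, and Sect.~\ref{sec:without} synthesis without them. Section~\ref{sec:concl} lists open questions.

\section{Knowledge, Hope, and Repair Specifications}\label{sec:logic}

We fix a non-empty set $\A=\{1,\dots,n\}$ of agents and a countably infinite set $\Prop$ of atomic propositions. For standard modal logic we refer to~\cite{BRV}.

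\paragraph*{Syntax.}
Formulas of $\LKH$ are built from $\Prop$ by $\neg$, $\land$, $K_i$, and $H_i$, where $i\in\A$. We write $\M_i\phi$ for $\neg K_i\neg\phi$, $\Kw_i\phi$ for $K_i\phi\lor K_i\neg\phi$, and $c_i$ for $\neg H_i\bot$ (``agent $i$ is correct'').

\paragraph*{Structures.}
A model in the sense of~\cite{newhope,repair} has an equivalence relation $\KK_i$ and a hope relation $\HH_i$ for each agent. The conditions on $\HH_i$ say exactly that it is the restriction of $\KK_i$ to some set of worlds. This set is arbitrary, and it is the truth set of $c_i$. We therefore treat the $c_i$ as atoms, put $\At:=\Prop\cup\{c_i\mid i\in\A\}$, and read $H_i\phi$ as $c_i\imp K_i(c_i\imp\phi)$. A \emph{model} is then a multi-agent S5 model $M=(W,\pi,\KK)$ over $\At$, and modal depth counts the nesting of the $K_i$. An \emph{$\alpha$-model} is a model in which $\alpha$ is true at every world.

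We will use the following standard filtration. Suppose that an $\alpha$-model exists, and let $\Theta\ni\alpha$ be finite and closed under subformulas. Write $\theta(w)$ for the set of formulas of $\Theta$ true at $w$. The worlds of $M_\Theta$ are the sets $\theta(w)$ that occur in $\alpha$-models. Two of them are $\KK_i$-related if they contain the same formulas of the form $K_i\phi$, and an atom is true at the sets containing it. Each world of $M_\Theta$ satisfies exactly those formulas of $\Theta$ that it contains. Hence $M_\Theta$ is an $\alpha$-model, and for every $\alpha$-model $M$ the map $\theta\colon M\to M_\Theta$ preserves the relations and the truth values of all formulas in $\Theta$. Type elimination computes $M_\Theta$ in exponential time. In particular, validity in all $\alpha$-models is decidable.

\paragraph*{Semantics.}
We present all update mechanisms in one format.

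\begin{definition}[Update]
An \emph{update} $U=(E,\KK^U,\pre,\post)$ consists of a finite non-empty set $E$ of \emph{actions}, equivalence relations $\KK^U_i$ on $E$, \emph{preconditions} $\pre(e)\in\LKH$, and maps $\post(e)\colon\At\to\LKH$ that change only finitely many atoms. The \emph{states} of $M\otimes U$ are the pairs $(w,e)$ with $M,w\models\pre(e)$, and
\[
\begin{array}{l@{\quad}l@{\quad}l}
(w,e)\,\KK_i\,(v,f)&\text{iff}&w\KK_iv\text{ and }e\KK^U_if,\\
(w,e)\models p&\text{iff}&M,w\models\post(e)(p)\qquad(p\in\At).
\end{array}
\]
The update is \emph{unguarded} if all its preconditions are $\top$.
\end{definition}

Unguarded updates are the \emph{hope updates with factual change} of~\cite{repair}, with $\post(e)(c_i)$ as the hope update formula of agent $i$. Those that change no atom of $\Prop$ are the \emph{private hope updates}, and private hope updates with a single action are the \emph{public} ones. In~\cite{repair} updates may contain dynamic formulas, but these are shown there to be equivalent to formulas of $\LKH$.

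\begin{definition}[Specification]
\emph{Goals} are given by
\[
\gamma::=\Y\phi\mid p\mid\neg\gamma\mid(\gamma\land\gamma)\mid K_i\gamma\qquad(\phi\in\LKH,\ p\in\At,\ i\in\A).
\]
They are evaluated in $M\otimes U$, where $(w,e)\models\Y\phi$ iff $M,w\models\phi$. A \emph{specification} $(\alpha,\gamma,G)$ consists of an \emph{assumption} $\alpha\in\LKH$, a goal $\gamma$, and a set $G\subseteq\A$. An update $U$ \emph{realizes} it if, for every $\alpha$-model $M$:
\begin{description}
\item[(R1)] for every world $w$ there is a state $(w,e)$;
\item[(R2)] $\gamma$ is true at every state of $M\otimes U$;
\item[(R3)] if $i\in G$, $(w,e)$ is a state, and $w\KK_iv$, then there is a state $(v,f)$ with $e\KK^U_if$.
\end{description}
We write $(\alpha,\gamma)$ for $(\alpha,\gamma,\varnothing)$.
\end{definition}

Condition (R3) says that the agents in $G$ cannot rule out any world by observing the update. Unguarded updates satisfy (R1) and (R3) automatically. With $G=\A$, we thus ask for a mechanism that reveals as little about the old model as those of~\cite{repair}.

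For an update $U$, an action $e$, and a goal $\psi$, define $\psi^e\in\LKH$ by commuting with $\neg$ and $\land$ and by
\[
(\Y\phi)^e:=\phi,\qquad p^e:=\post(e)(p),\qquad (K_i\psi)^e:=\bigwedge_{e\KK^U_if}K_i\bigl(\pre(f)\imp\psi^f\bigr).
\]
Induction on $\psi$ gives, for every state $(w,e)$,
\begin{equation}\label{eq:regress}
(w,e)\models\psi\quad\text{iff}\quad M,w\models\psi^e.
\end{equation}
A bound is \emph{elementary} if it is a tower of exponentials of fixed height in the size of the input.

\section{Synthesis with Preconditions}\label{sec:with}

\subsection{Applications}

We begin with two examples for agents $a$ and $b$. The first shows that preconditions help even when they reveal nothing. The second shows that realizability cannot be checked one model at a time.

\begin{example}[Backup by secret shares]
A bit $p$ is to be stored as two shares, one with each agent, without being disclosed to either. Take $\alpha=\top$, $G=\{a,b\}$, and
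\[
\gamma=\Kw_aq_a\land\Kw_bq_b\land\bigl((q_a\eq q_b)\eq\Y p\bigr).
\]
This is realized by four actions $(k,l)\in\{0,1\}^2$, where $a$ observes $k$ and $b$ observes $l$. Action $(k,l)$ sets $q_a$ to $k$ and $q_b$ to $l$. Its precondition is $p$ if $k=l$ and $\neg p$ otherwise. No unguarded update works: if neither agent distinguishes a $p$-world $w$ from a $\neg p$-world $v$, then $(w,e)$ and $(v,e)$ must agree on both shares.
\end{example}

\begin{example}[Recovery from a distant checkpoint]
Let $r$ mark the worlds where a checkpoint certifies the value of $q$. The agents must agree on $q$ and respect certified values, while keeping some uncertainty about $p$ elsewhere:
\begin{align*}
\alpha&=r\lor(p\land\M_a\neg p)\lor(\neg p\land\M_bp),\\
\gamma&=\alpha\land(p\eq\Y p)\land(r\eq\Y r)\land\Kw_aq\land\Kw_bq\land\bigl(r\imp(q\eq\Y q)\bigr).
\end{align*}
Each finite $\alpha$-model has a suitable update. From any world, follow witnesses for the diamonds in $\alpha$ until an $r$-world is reached. Let $W_0$ contain the worlds from which some such path ends in $\neg q$, and $W_1$ those from which some such path ends in $q$ or is infinite. Both sets are invariant under bisimulation, hence definable in the finite model. Take two actions, distinguished by both agents, of which action $k$ is executable on $W_k$ and sets $q$ to $k$.

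Yet no single update works for all models. Consider a path $w_0\,\KK_a\,w_1\,\KK_b\,w_2\,\KK_a\cdots w_L$, with $p$ true at the even positions and $r$ only at $w_L$. The goal forces a path from each state $(w_0,e)$ to some state $(w_L,f)$, and $q$ is constant along it. So $q$ holds at $(w_0,e)$ iff it held at $w_L$. But once $L$ exceeds the depth of all formulas in the update, changing $q$ at $w_L$ affects neither the executability nor the effect of $e$ at $w_0$.
\end{example}

\subsection{Monotone Systems}

\begin{definition}[Monotone system]
A \emph{monotone system} consists of a finite set $X$ of variables, a variable $x_0\in X$, and, for each $x\in X$, an expression $\rho_x$ built from variables and formulas of $\LKH$ by $\land$, $\lor$, $K_i$, and $\M_i$. A \emph{solution under $\alpha$} is a substitution $x\mapsto x^*\in\LKH$ such that $x_0^*$ and all implications $x^*\imp\rho_x^*$ are valid in every $\alpha$-model.
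\end{definition}

\begin{lemma}\label{lem:reduction}
From $(\alpha,\gamma,G)$ one can compute in exponential time a monotone system that has a solution under $\alpha$ iff the specification is realizable. Each solution yields a realizing update with at most $2^{|\gamma|}$ actions, whose preconditions are no deeper than the formulas of the solution.
\end{lemma}

\begin{proof}
Let $\Delta$ be the set of subgoals of $\gamma$, where $\Y\phi$ counts as atomic. An \emph{outcome} is a set $t\subseteq\Delta$ that contains $\gamma$, respects $\neg$ and $\land$, and contains $\psi$ whenever it contains $K_i\psi$. Write $t\sim_it'$ if $t$ and $t'$ contain the same goals of the form $K_i\psi$. The variables are $x_0$ and one $x_t$ for each outcome. Let $\rho_{x_0}:=\bigvee_tx_t$ and
\[
\rho_{x_t}:=\bigwedge_{\Y\phi\in t}\phi\ \land\bigwedge_{\Y\phi\in\Delta\setminus t}\neg\phi\ \land
\bigwedge_{K_i\psi\in\Delta\setminus t}\M_i\bigvee_{t'\sim_it,\ \psi\notin t'}x_{t'}\ \land\ 
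\bigwedge_{i\in G}K_i\bigvee_{t'\sim_it}x_{t'}.
\]

Given a solution, take the outcomes as actions, with relations $\sim_i$ and $\pre(t):=x_t^*$. (If there is no outcome, take one action with precondition $\bot$.) Action $t$ makes the atoms in $t$ true and those in $\Delta\setminus t$ false. In an $\alpha$-model, every state satisfies
\[
(w,t)\models\psi\quad\text{iff}\quad\psi\in t\qquad(\psi\in\Delta),
\]
by induction on $\psi$. For $\Y\phi$ use the first two conjuncts of $\rho_{x_t}$. If $K_i\psi\in t$, then every $t'\sim_it$ contains $\psi$. If $K_i\psi\notin t$, the third conjunct supplies a related state $(v,t')$ with $\psi\notin t'$. The other cases are immediate. This proves (R2). Condition (R1) follows from $\rho_{x_0}$, and (R3) from the fourth conjunct.

Conversely, let $U$ realize the specification. Put $x_0^*:=\top$ and
\[
x_t^*:=\bigvee_{e\in E}\Bigl(\pre(e)\land\bigwedge_{\psi\in t}\psi^e\land\bigwedge_{\psi\in\Delta\setminus t}\neg\psi^e\Bigr).
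\]
Over an $\alpha$-model, the subgoals true at a state form an outcome, by (R2), and $\KK_i$-related states have $\sim_i$-related outcomes. By~\eqref{eq:regress}, $x_t^*$ holds at $w$ iff some state $(w,e)$ has outcome $t$. This gives the first three conjuncts of $\rho_{x_t}^*$. The fourth follows from (R3), and $\rho_{x_0}^*$ from (R1).\qed
\end{proof}

\subsection{Local Solutions on Trees}

Fix $\alpha$ and a monotone system. By introducing variables for subexpressions, we may assume that each $\rho_x$ is either a formula of $\LKH$, called a \emph{parameter}, or one of $y\land z$, $y\lor z$, $K_iy$, $\M_iy$ with $y,z\in X$. By monotonicity, the solutions of the original system are the restrictions of the solutions of the new one. Let $\Gamma$ be the set of subformulas of $\alpha$ and of the parameters, and let $d$ be their maximal modal depth.

The \emph{incidence graph} of a model has a node for each world and, for each agent $i$, a node for each $\KK_i$-class. A world is adjacent to its $n$ classes. We color a world by the set $t$ of formulas of $\Gamma$ true at it. Its $\KK_i$-class gets the color $(i,t_i)$, where $t_i$ consists of the formulas $K_i\phi$ in $t$. A colored graph is \emph{legal} if each node is of one of two kinds:
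\begin{description}
\item[(L1)] a \emph{world node}, whose color $t\subseteq\Gamma$ contains $\alpha$ and respects $\neg$ and $\land$, and which has exactly $n$ neighbors, colored $(1,t_1),\dots,(n,t_n)$;
\item[(L2)] an \emph{$i$-class node}, with a color $(i,k)$ and at least one neighbor, such that all neighbors are world nodes and, for $K_i\phi\in\Gamma$, we have $K_i\phi\in k$ iff $\phi$ belongs to the color of every neighbor.
\end{description}
Incidence graphs of $\alpha$-models are legal. Conversely, induction on $\Gamma$ shows that every legal graph is the incidence graph of an $\alpha$-model, in which we make the atoms outside $\Gamma$ false. A \emph{legal tree} is a countable legal graph that is a tree.

A \emph{labeling} $\ell$ assigns a subset of $X$ to each node. A variable $x$ is \emph{justified} by $\ell$
\begin{itemize}
\item at an $i$-class node, if $\rho_x=K_iy$ and all neighbors carry $y$, or $\rho_x=\M_iy$ and some neighbor carries $y$;
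\item at a world node $w$, if $\rho_x$ is a parameter in the color of $w$, or $\rho_x=y\land z$ and $y,z\in\ell(w)$, or $\rho_x=y\lor z$ and one of $y,z$ is in $\ell(w)$, or $\rho_x$ has the form $K_iy$ or $\M_iy$ and some neighbor carries $x$.
\end{itemize}
The labeling is \emph{supported} if, at each node, all variables it carries are justified. Justification is preserved when labels grow. Moreover, it depends only on the node's color, its label, and the \emph{set} of labels of its neighbors.

\begin{definition}[Local solution]
A \emph{local solution of radius $r$} assigns to every legal tree $T$ a supported labeling $I_T$ such that all world nodes carry $x_0$, and $I_T(v)$ depends only on the isomorphism type of the colored ball of radius $r$ with center $v$.
\end{definition}

\begin{lemma}\label{lem:local}
If the system has a solution under $\alpha$, then it has a local solution. If it has a local solution of radius $r$, then it has a solution under $\alpha$ of modal depth at most $r+d$.
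\end{lemma}

\begin{proof}
Given a solution of depth $k$, read a legal tree as a model. Label a world by the $x$ for which $x^*$ is true there, and a class node by the variables that are then justified at it. This is a local solution of radius $2k+1$.

For the second claim, let the \emph{$0$-type} of a node in an incidence graph be its color. Its \emph{$(k+1)$-type} is its color together with the set of $k$-types of its neighbors. There are finitely many $k$-types. By induction on $k$, each statement ``this world has $k$-type $\tau$'' or ``the $\KK_i$-class of this world has $k$-type $\tau$'' is expressed by a formula of depth at most $k+d$.

Let $M$ be a countable connected $\alpha$-model. Unfold its incidence graph into a tree $T$ with a color-preserving map $h$ onto the graph, as follows. The neighbors of a world node $v$ are mapped bijectively to those of $h(v)$. Among the neighbors of a class node $v$, each neighbor of $h(v)$ has exactly $\aleph_0$ preimages. Then $T$ is legal.

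For an edge $(u,v)$ of $T$, consider the part of $T$ on the side of $v$, up to distance $k$ from $v$. It is determined up to isomorphism by the $k$-type of $h(v)$ and the color of $u$, by induction on $k$. Indeed, if $v$ is a class node, then each neighboring $(k-1)$-type occurs exactly $\aleph_0$ times among its children. If $v$ is a world node, then it has one child of known $(k-1)$-type for each agent other than that of $u$. In the same way, the ball of radius $r$ around $v$ is determined by the $r$-type of $h(v)$.

Hence there is a function $F$ on $r$-types, independent of $M$, such that $I_T(v)$ is the value of $F$ on the $r$-type of $h(v)$. As $h$ maps neighborhoods onto neighborhoods, $F$ gives a supported labeling of the incidence graph of $M$, with $x_0$ at every world. Let $x^*$ be the disjunction of the formulas for those world types $\tau$ with $x\in F(\tau)$. Then $x_0^*$ and all $x^*\imp\rho_x^*$ are valid in $M$. For modal $\rho_x$, note that a class node carrying $x$ must belong to the agent named in $\rho_x$. Validity in countable connected $\alpha$-models implies validity in all $\alpha$-models, by filtration.\qed
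\end{proof}

\subsection{Decidability}

It remains to bound the radius. For each $m\geq1$ we define a test that succeeds if there is a local solution of radius $m$, and whose success yields one of radius $7m+2$. We then show that the result of the test is the same for all multiples of a computable number.

\paragraph*{Profiles.}
A \emph{profile} is a monotone map $p\colon\mathcal P(X)\to\mathcal P(X)$. Let $\Pi$ be the finite set of profiles. We allow colored trees, not necessarily legal, to have special leaves called \emph{stubs}. Each stub has a profile $p$, and $x$ is justified at it if $x\in p(A)$, where $A$ is the label of its neighbor. A \emph{constant stub $A$} is a stub whose profile has constant value $A$. Unions of supported labelings are supported, so every such tree $N$ has a greatest supported labeling $\nu(N)$.

For a directed edge $(u,v)$, the \emph{branch} $N_{uv}$ is the component of $v$ after deleting the edge. We measure \emph{depth} in the branch as distance from $v$. The \emph{profile of the branch} maps $A$ to the label of $v$ in the greatest supported labeling of the branch with a constant stub $A$ attached in place of $u$. The next lemma is a form of Beki\'c's principle~\cite{Bekic}.

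\begin{lemma}\label{lem:replace}
\emph{(a)} If $N_{uv}$ has profile $p$ and $\ell$ is supported at all nodes of $N_{uv}$, then $\ell(v)\subseteq p(\ell(u))$.

\emph{(b)} Let $N'$ arise from $N$ by replacing any number of branches that hang off a subtree by stubs with their profiles. Identify each stub with the root of its branch. Then $\nu(N')$ is the restriction of $\nu(N)$.
\end{lemma}

\begin{proof}
Part (a) is immediate from the definition. It shows that $\nu(N)$ restricts to a supported labeling of $N'$. Conversely, label each replaced branch $N_{uv}$, with profile $p$, by its greatest supported labeling for the constant stub $\nu(N')(u)$. This gives $v$ the label $p(\nu(N')(u))=\nu(N')(v)$. So $\nu(N')$ extends to a supported labeling of $N$.\qed
\end{proof}

\paragraph*{Blocks.}
For an edge of a legal tree, let $\sort(u,v)$ be the pair of the colors of $u$ and $v$. Let $\Sigma$ be the set of sorts that occur in legal trees. Legality is a condition on neighborhoods, so \emph{exchanging branches for branches of the same sorts preserves legality}. The set $\Sigma$ can be computed by elimination. It is the greatest symmetric set of pairs such that, for each $(c',c)\in\Sigma$, color $c$ has a legal neighborhood that includes $c'$ and uses only colors $c''$ with $(c,c'')\in\Sigma$.

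A \emph{stock} is a family $P=(P_s)_{s\in\Sigma}$ of non-empty subsets of $\Pi$. Let $Z$ be a subtree of a legal tree. Its \emph{ports} are the directed edges leaving it. A \emph{$P$-filling} $Z[\lambda]$ attaches, at each port of sort $s$, a stub with a profile from $P_s$. For $z\in Z$ put
\[
\val_P(Z,z):=\bigcap_{\lambda}\nu(Z[\lambda])(z),
\]
where $\lambda$ ranges over all $P$-fillings. Informally, $P$ lists the ways in which the unseen part of a tree can behave, and $\val_P(Z,z)$ is what $z$ can count on after seeing $Z$.

\begin{definition}[Block]
The \emph{$m$-block} $B=B_m(u,v)$ of an edge of a legal tree $T$ consists of the nodes of $T_{uv}$ of depth at most $2m$. Its sort is $\sort(u,v)$, and its \emph{gates} are its nodes of depth $m$. Its \emph{front} is the branch obtained by deleting the nodes of depth greater than $m$ and turning each gate $g$ into the constant stub $\val_P(B,g)$. We write $\prof_P(B)$ for the profile of the front.
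\end{definition}

Note that $(v,u)$ is one of the ports of $B$, and that $B$ contains the ball of radius $m$ around each of its gates. Define an operator on stocks by
\[
\Phi_m(P)_s:=P_s\cup\{\prof_P(B)\mid B\text{ is an $m$-block of sort }s\}.
\]
Start from the stock whose only profile, at every sort, is the constant $X$. Applying $\Phi_m$ at most $|\Sigma|\cdot|\Pi|$ times leads to a fixpoint $P^{(m)}$. We say that \emph{test $m$ succeeds} if
\[
x_0\in\val_{P^{(m)}}(\{w\},w)\quad\text{for every world node $w$ of every legal tree.}
\]
This condition on $w$ depends only on its color.

\begin{lemma}\label{lem:necessary}
If there is a local solution of radius at most $m$, then test $m$ succeeds.
\end{lemma}

\begin{proof}
Let $I$ be such a solution. A branch of sort $s$ of a legal tree \emph{enforces} a profile $p$ if $I_T(v)\subseteq p(I_T(u))$ whenever it occurs as $T_{uv}$ in a legal tree $T$ with $\sort(u,v)=s$. Call a stock $P$ \emph{enforced} if each $p\in P_s$ is enforced by some branch of sort $s$. The initial stock is enforced.

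Let $P$ be enforced, $Z$ a subtree of a legal tree, and $\lambda$ a $P$-filling. At each port, attach a branch of the right sort that enforces the profile chosen by $\lambda$. The result is a legal tree $T_\lambda$. Restricted to $Z$ and the roots of these branches, $I_{T_\lambda}$ is a supported labeling of $Z[\lambda]$. Therefore
\begin{equation}\label{eq:enforce}
I_{T_\lambda}(z)\subseteq\nu(Z[\lambda])(z)\qquad(z\in Z).
\end{equation}

Apply this to a block $B=B_m(u,v)$ in any legal tree $T$, and to a gate $g$. The ball of radius $m$ around $g$ lies in $B$, so $I_T(g)=I_{T_\lambda}(g)$ for \emph{every} $\lambda$. Hence $I_T(g)\subseteq\val_P(B,g)$. Thus $I_T$ is supported at all nodes of the front of $B$, including its stubs. Lemma~\ref{lem:replace}(a) gives $I_T(v)\subseteq\prof_P(B)(I_T(u))$. Since $\prof_P(B)$ depends only on $T_{uv}$ and its sort, this branch enforces $\prof_P(B)$.

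So $\Phi_m(P)$ is enforced, and by induction so is $P^{(m)}$. Finally, apply~\eqref{eq:enforce} to $P^{(m)}$ and $Z=\{w\}$, and use $x_0\in I_{T_\lambda}(w)$.\qed
\end{proof}

\begin{lemma}\label{lem:sufficient}
If test $m$ succeeds, then there is a local solution of radius $7m+2$.
\end{lemma}

\begin{proof}
Write $P$ for $P^{(m)}$, and let $T$ be a legal tree. A \emph{core} is an $m$-block of $T$ or a single world node. For a core $Z$, form $Z^+$ by attaching, at every port $(u,v)$ of $Z$, the front of $B_m(u,v)$. All nodes of $Z^+$ are nodes of $T$. Those that are not stubs have the same neighbors in $Z^+$ as in $T$. Define
\[
I_T(v):=\bigcup\{\nu(Z^+)(v)\mid Z\text{ is a core and $v$ is a non-stub node of }Z^+\}.
\]
As $\Phi_m(P)=P$, the profiles of the attached fronts form a $P$-filling of $Z$. Lemma~\ref{lem:replace}(b) yields
\begin{equation}\label{eq:core}
\val_P(Z,z)\subseteq\nu(Z^+)(z)\subseteq I_T(z)\qquad\text{for all cores $Z$ and all $z\in Z$.}
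\end{equation}
For $Z=\{w\}$, the test now gives $x_0\in I_T(w)$.

We claim that $\nu(Z^+)(v)\subseteq I_T(v)$ for \emph{all} nodes $v$ of $Z^+$. For non-stubs this holds by definition. A stub is a gate $g$ of an adjacent block $B$ and has label $\val_P(B,g)$. Since $B$ is itself a core, \eqref{eq:core} shows that this label is contained in $I_T(g)$.

Now let $x\in I_T(v)$. Then $x$ is justified at $v$ by some $\nu(Z^+)$ in which $v$ is not a stub. By the claim and monotonicity, $x$ is justified at $v$ by $I_T$. So $I_T$ is supported.

A non-stub node of $Z^+$ is within distance $m$ of $Z$, and $Z$ has diameter at most $4m$. The adjacent blocks and their ports are within distance $2m+2$ of $Z$. Hence the ball of radius $7m+2$ around $v$ determines $I_T(v)$.\qed
\end{proof}

\begin{lemma}\label{lem:period}
One can compute in elementary time a number $m_0\geq1$ of elementary magnitude such that $\Phi_{km_0}=\Phi_{m_0}$ for all $k\geq1$. Test $m_0$ can be carried out in elementary time.
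\end{lemma}

\begin{proof}
Fix a stock $P$ and a number $m$. We compute the profiles of blocks from the leaves upwards. For a color $c$ and $R\subseteq\Pi$, let $J_c(R)$ be the profile of the branch consisting of a root of color $c$ and one stub for each member of $R$. Repeating a stub would not change this profile.

Let $(u,v)$ be an edge of a legal tree $T$, and let $c$ be the color of $v$. Below, $y$ and $z$ range over the children of $v$ in $T_{uv}$. An \emph{$h$-truncation} of $T_{uv}$ replaces each branch whose root has depth $h$ by a stub from $P_s$, where $s$ is the sort of that branch. Let $\opt_h(u,v)$ be the set of profiles of $h$-truncations. Then $\opt_0(u,v)=P_{\sort(u,v)}$ and, by Lemma~\ref{lem:replace}(b),
\begin{equation}\label{eq:opt}
\opt_{h+1}(u,v)=\bigl\{J_c(\{p_y\mid y\})\bigm|p_y\in\opt_h(v,y)\text{ for each }y\bigr\}.
\end{equation}

Next let $0\leq j\leq m$ and $O\subseteq\Pi$. Consider all trees $N$ that consist of a $(j+m+1)$-truncation of $T_{uv}$ and a stub from $O$ in place of $u$. Cut $T_{uv}$ at depth $j$, turning each node $g$ of that depth into the constant stub $\bigcap_N\nu(N)(g)$, where an empty intersection is $X$. Let $\cut_j(u,v)(O)$ be the profile of the resulting branch. By definition,
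\begin{equation}\label{eq:read}
\prof_P(B_m(u,v))=\cut_m(u,v)(P_{\sort(v,u)}).
\end{equation}
By Lemma~\ref{lem:replace}(b), $\cut_0(u,v)(O)$ is constant, and its value is the intersection of the greatest fixpoints of the maps $p\circ o$ with $p\in\opt_{m+1}(u,v)$ and $o\in O$. For the step, fix a child $y$. As $N$ varies, the profile of the branch $N_{yv}$ ranges over
\[
O_y:=\bigl\{J_c(\{o\}\cup\{p_z\mid z\neq y\})\bigm|o\in O,\ p_z\in\opt_{j+m+1}(v,z)\text{ for each }z\neq y\bigr\},
\]
independently of the stubs chosen below $y$. So Lemma~\ref{lem:replace}(b) gives
\begin{equation}\label{eq:cut}
\cut_{j+1}(u,v)(O)=J_c\bigl(\{\cut_j(v,y)(O_y)\mid y\}\bigr).
\end{equation}

Let $L_h$ be the set of all pairs $(\sort,\opt_h)$, and $V_j$ the set of all triples $(\sort,\opt_{j+m+1},\cut_j)$, that occur at edges of legal trees. Call such pairs and triples \emph{summaries}. By~\eqref{eq:opt} and~\eqref{eq:cut}, the summary of $(u,v)$ is determined by its sort and the multiset of summaries of the edges $(v,y)$, through a rule that does not depend on $h$, $j$, or $m$. By exchange of branches, the summaries of these edges can be chosen independently, provided that their sorts give $v$ a legal neighborhood. Hence
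\[
L_{h+1}=\delta(L_h),\qquad V_0=\iota(L_{m+1}),\qquad V_{j+1}=\varepsilon(V_j)
\]
for maps $\delta,\iota,\varepsilon$ on sets of summaries that do not depend on $h$, $j$, or $m$. By~\eqref{eq:read}, $\Phi_m(P)$ is determined by $P$ and
\[
V_m=\varepsilon^m\bigl(\iota(\delta^{m+1}(L_0))\bigr).
\]

There are at most $\mu:=|\Sigma|\cdot2^{|\Pi|}\cdot|\Pi|^{2^{|\Pi|}}$ possible summaries of either kind, whatever $P$ is. Put $\kappa:=2^\mu$ and $m_0:=\kappa!$. Two iterates of a map on a set of at most $\kappa$ elements coincide if their exponents are at least $\kappa$ and congruent modulo $\kappa!$. Therefore $\Phi_{km_0}(P)=\Phi_{m_0}(P)$.

Finally, capping the multiplicity of each summary among the children at $|\Pi|+1$ affects neither legality nor~\eqref{eq:opt} and~\eqref{eq:cut}. Indeed, even after one child is left out, $|\Pi|$ children with the same set of options can realize every non-empty subset of it. So $\delta$, $\iota$, and $\varepsilon$ are computable by exhaustive search in elementary time, and then so are $\Phi_{m_0}$, $P^{(m_0)}$, and the test.\qed
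\end{proof}

\begin{theorem}[Fixpoint-free invariants]\label{thm:monotone}
It is decidable in elementary time whether a given monotone system has a solution under a given $\alpha\in\LKH$. If it does, one can compute a solution whose modal depth is elementarily bounded in the size of the input.
\end{theorem}

\begin{proof}
Suppose there is a solution. By Lemma~\ref{lem:local} there is a local solution, of radius at most $km_0$ for some $k$. Test $km_0$ succeeds by Lemma~\ref{lem:necessary}, and hence test $m_0$ succeeds by Lemma~\ref{lem:period}. Conversely, if test $m_0$ succeeds, Lemmas~\ref{lem:sufficient} and~\ref{lem:local} give a solution of depth at most $7m_0+2+d$. So test $m_0$ decides solvability. A solution within this depth can be found by enumeration, because validity in all $\alpha$-models is decidable.\qed
\end{proof}

\begin{theorem}[Synthesis with preconditions]\label{thm:guarded}
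It is decidable in elementary time whether a specification $(\alpha,\gamma,G)$ is realized by some update. If it is, one can compute a realizing update with at most $2^{|\gamma|}$ actions, whose formulas have modal depth elementarily bounded in the size of the specification.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:reduction} and Theorem~\ref{thm:monotone}.\qed
\end{proof}

The theorem also applies to synthesis with designated actions. An \emph{S5 action model} is an update that changes no atoms. A formula is \emph{common knowledge} at a state if it is true throughout the connected component of that state.

\begin{corollary}[Common knowledge goals]\label{cor:ck}
Given $\alpha,\gamma\in\LKH$, it is decidable whether there are an S5 action model and a set $E_0$ of its actions such that, at every world of every $\alpha$-model, some action of $E_0$ is executable and every executable action of $E_0$ makes $\gamma$ common knowledge.
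\end{corollary}

\begin{proof}
We may assume that an $\alpha$-model exists. Let $\gamma'$ be the conjunction of $\gamma$ and all $p\eq\Y p$ for atoms $p$ of $\gamma$. We show that the answer is positive iff $(\alpha,\gamma')$ is realizable. Given a realizing update, discard its changes of atoms and designate all actions.

Conversely, let $U$ and $E_0$ be as in the statement. Let $\Theta$ consist of the subformulas of $\alpha$ and of all $\pre(e)$ and $\gamma^e$. Let $R$ be the union of those components of $M_\Theta\otimes U$ that contain a state with action in $E_0$. All states in $R$ satisfy $\gamma$. Obtain $U'$ by changing the precondition of each $e$ to a formula expressing $(\theta(w),e)\in R$.

For an $\alpha$-model $M$, the map $(w,e)\mapsto(\theta(w),e)$ from $M\otimes U$ to $M_\Theta\otimes U$ preserves the relations. By~\eqref{eq:regress}, it also preserves the truth value of $\gamma$. The preimage of $R$ is $M\otimes U'$. This is therefore a union of components of $M\otimes U$, it satisfies $\gamma$ everywhere, and it contains all states with action in $E_0$. So $U'$ realizes $(\alpha,\gamma')$.\qed
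\end{proof}

\section{Synthesis without Preconditions}\label{sec:without}

\subsection{Applications}

Some useful goals can be handled without preconditions. Call a goal \emph{positive} if it is built from atoms, negated atoms, and goals $\Y\phi$ by $\land$, $\lor$, and $K_i$. Up to equivalence, positive goals are closed under $H_i$. They include the bound $\mathit{Byz}_f$ of~\cite{repair}, which says that at most $f$ of the $c_i$ are false. They also include $\Y\neg c_i\lor c_i$ (a correct agent stays correct) and $\Kw_ic_i$ (the agent knows her new status).

\begin{proposition}\label{prop:positive}
Let $\gamma$ be positive. If an unguarded update realizes $(\alpha,\gamma)$, then so does one with a single action. Whether this is the case is decidable in nondeterministic exponential time.
\end{proposition}

\begin{proof}
We may assume that an $\alpha$-model exists. Let $\Theta$ consist of the subformulas of $\alpha$ and of all $\phi$ with $\Y\phi$ in $\gamma$. Suppose that $U$ is unguarded and that, for some action $e$, all states of $M_\Theta\otimes U$ with action $e$ satisfy $\gamma$. Define an unguarded update $U'$ with one action that makes an atom $p$ of $\gamma$ true at $w$ iff $(\theta(w),e)\models p$. Boolean combinations of $\Theta$ suffice for this.

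For an $\alpha$-model $M$, the map $w\mapsto(\theta(w),e)$ from $M\otimes U'$ to $M_\Theta\otimes U$ preserves the relations and the truth values of the atoms and $\Y$-subgoals of $\gamma$. By induction, a positive subgoal that is true at the image of a state is true at that state. So $U'$ realizes $(\alpha,\gamma)$. It thus suffices to guess a new valuation on $M_\Theta$ and check $\gamma$.\qed
\end{proof}

\subsection{Undecidability}

A \emph{domino system} $D=(\mathcal T,D_1,D_2)$ consists of a finite set of tiles and two binary relations on it. A \emph{tiling} of $\mathbb N^2$, or of a finite torus, is a map $\tau$ into $\mathcal T$ with $(\tau(v),\tau(v+\mathbf e_k))\in D_k$ for all positions $v$ and $k\in\{1,2\}$, where $\mathbf e_1,\mathbf e_2$ are the unit vectors.

\begin{theorem}[Gurevich and Koryakov~\cite{GK}; see~{\cite[Sect.~3.1]{BGG}}]\label{thm:gk}
No decidable set contains all domino systems that do not tile $\mathbb N^2$ and none that tiles a finite torus.
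\end{theorem}

Fix two distinct agents $a$ and $b$. \emph{Distance} now refers to paths along $\KK_a\cup\KK_b$. We write $\Box\phi$ for $K_a\phi\land K_b\phi$ and $\Diamond$ for its dual, so $\Box^r\phi$ says that $\phi$ holds within distance $r$. We use an atom $p_t$ for each tile and five \emph{role} atoms $\hub,\out_1,\out_2,\inn_1,\inn_2$. Put $\inn:=\inn_1\lor\inn_2$ and $\tile_t:=K_b(p_t\land\bigwedge_{t'\neq t}\neg p_{t'})$.

Grid positions will be $\KK_b$-classes, joined by $\KK_a$-classes. One further $\KK_a$-class, the hub, meets all positions. We move between them by
\[
[h]\phi:=K_a(\hub\imp\phi),\qquad[o_k]\phi:=K_b(\out_k\imp\phi),\qquad[i_k]\phi:=K_a(\inn_k\imp\phi)
\]
and by the dual diamonds. For formulas $s,z,y$, let $\dia{k}\phi:=\dia{o_k}\dia{i_k}(s\land\phi)$, with dual $[k]$, and define
\begin{align*}
\Ax(s,z,y)&:=[h]s\imp[h](A_1\land A_2\land A_3),\quad\text{where}\\
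A_1&:=\textstyle\bigwedge_k\bigl(\dia{o_k}[i_k](s\imp z)\imp[o_k]\dia{i_k}(s\land z)\bigr),\\
A_2&:=\textstyle\bigwedge_{k,l}[o_k]\bigl(\dia{i_k}[o_l]y\imp[i_k]\dia{o_l}y\bigr),\\
A_3&:=[1][2]z\imp\dia{2}\dia{1}z.
\end{align*}
Here $k,l\in\{1,2\}$. The formulas $s,z,y$ occur under at most five modalities. A formula $\phi$ is \emph{$i$-local} if $\phi\eq K_i\phi$ is valid. A triple $(s,z,y)$ is \emph{admissible} if $s$ and $z$ are $b$-local and $y$ is $a$-local.

Let $\mathit{shape}$ be the conjunction of $\neg c_a$, $\M_b\hub$, $\M_b\out_1$, $\neg\hub\imp\M_a\inn$, and the statement that exactly one role atom is true. Put
\[
\beta_D:=\hub\land\Box^6\mathit{shape}\land[h]\bigvee_{t\in\mathcal T}\Bigl(\tile_t\land\bigwedge_k[o_k]\bigvee_{t':\,(t,t')\in D_k}[i_k]\tile_{t'}\Bigr).
\]
The new correctness status of $a$ encodes three bits. Let $\Ax^\circ$ be the goal obtained from
\[
\Ax\bigl(\M_b(\hub\land c_a),\ \M_b(\out_1\land c_a),\ \M_a(\inn\land c_a)\bigr)
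\]
by prefixing every role atom with $\Y$, and let $s^\circ,z^\circ,y^\circ$ be its three arguments after this change. The goal associated with $D$ is
\[
\gamma_D:=\Y\beta_D\imp\Diamond^{12}\neg\Ax^\circ.
\]

\begin{lemma}\label{lem:torus}
If $D$ tiles a finite torus, then there are a finite model $M$, in which only $a$ is faulty, and a world $w$ such that $(w,e)\not\models\gamma_D$ for every unguarded update $U$ and every action $e$ of $U$.
\end{lemma}

\begin{proof}
Let $\tau$ tile the torus $V$. The worlds are the pairs $(v,r)$ with $v\in V$ and $r$ a role. At $(v,r)$ the true atoms are $r$, $p_{\tau(v)}$, and the $c_i$ with $i\neq a$. Agent $b$ observes exactly $v$. The $\KK_a$-classes are $V\times\{\hub\}$ and the sets $\{(v,\out_k),(v+\mathbf e_k,\inn_k)\}$. All other agents have the identity relation. Then $\beta_D$ holds at every world $(v,\hub)$. It therefore suffices to show that $\Ax^\circ$ is true everywhere in $M\otimes U$.

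Write the states as $(v,r,f)$. All such triples are states, because $U$ is unguarded. The truth values of $s^\circ$ and $z^\circ$ at $(v,r,f)$ depend only on $v$ and the $\KK^U_b$-class of $f$. For fixed $(v,r)$, that of $y^\circ$ depends only on the $\KK^U_a$-class of $f$.

At states whose role is not $\hub$, the consequent of $\Ax^\circ$ holds vacuously. So consider a hub state with action $e$ that satisfies the antecedent, and a state $(v,\hub,f)$ with $e\KK^U_af$. Then $s^\circ$ holds at all states with action $f$, hence at all states with action in the $\KK^U_b$-class of $f$. We check the three conjuncts at $(v,\hub,f)$.
\begin{itemize}
\item $A_1$: The antecedent gives an $f'$ with $f\KK^U_bf'$ such that $s^\circ\imp z^\circ$, and hence $z^\circ$, holds at $(v+\mathbf e_k,\inn_k,f')$. So $s^\circ\land z^\circ$ holds at $(v+\mathbf e_k,\inn_k,f'')$ whenever $f\KK^U_bf''$. This state is the witness needed for $(v,\out_k,f'')$.
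\item $A_2$: At $(v,\out_k,f')$, the antecedent gives an $f''$ with $f'\KK^U_af''$ such that $y^\circ$ holds at $(v+\mathbf e_k,\out_l,f'')$. The same is then true for every $f''$ with $f'\KK^U_af''$. This supplies the witness for each $(v+\mathbf e_k,\inn_k,f'')$.
\item $A_3$: Keep the action $f$ fixed. The antecedent gives $z^\circ$ at position $v+\mathbf e_1+\mathbf e_2$, and the path through $v+\mathbf e_2$ witnesses the consequent.\qed
\end{itemize}
\end{proof}

The scheme does not say that successors are unique. We show that it nevertheless makes them unique in a suitable quotient.

\begin{lemma}\label{lem:instances}
If $D$ does not tile $\mathbb N^2$, then there are admissible triples $(s_j,z_j,y_j)$, $j=1,\dots,q$, such that $\beta_D\imp\bigvee_j\neg\Ax(s_j,z_j,y_j)$ is valid.
\end{lemma}

\begin{proof}
Otherwise, by compactness, some world $x$ of the canonical model satisfies $\beta_D$ and all admissible instances of $\Ax$. We construct a tiling.

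The canonical model is a compact Hausdorff space whose clopen sets are the truth sets of formulas. Its relations are closed, so their compositions are closed, and so are the images of closed sets. Let $C$ and $C'$ be disjoint closed sets, with $C$ a union of $\KK_i$-classes. Some formula $\phi$ is true on $C$ and false on $C'$, and then so is $K_i\phi$. Thus \emph{an $i$-local formula separates $C$ from $C'$}.

Call $\KK_b$-classes \emph{points} and $\KK_a$-classes \emph{links}, and identify a set of classes with its union. For a point $v$ and a link $u$, write $v\to_ku$ if $v\cap u$ contains an $\out_k$-world, and $u\to_kv$ if it contains an $\inn_k$-world. Write $v\Rightarrow_kw$ if $v\to_ku\to_kw$ for some $u$. Let $N$ be the set of points that contain a $\hub$-world $\KK_a$-related to $x$. It is closed and non-empty. Let $S$ be the set of $b$-local formulas true on $N$. It is closed under conjunction, and by separation its truth sets intersect exactly in $N$. For $s\in S$ we have $x\models[h]s$. So $A_1$, $A_2$, and $A_3$ hold throughout $N$ for every admissible triple with $s\in S$. We derive three properties of each $v\in N$.

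\smallskip\noindent
(1) \emph{If $v\to_ku$ and $v\to_ku'$, then $u\to_kw$ and $u'\to_kw$ for some $w\in N$.}

Let $C:=\{w\mid u\to_kw\}$ and $C':=\{w\mid u'\to_kw\}$. Suppose that $C\cap C'$ misses some $s\in S$. Separate $C\cap s$ from $C'\cap s$ by a $b$-local $z$. Then $[i_k](s\imp z)$ holds on $u$ and $\dia{i_k}(s\land z)$ fails on $u'$, contradicting $A_1$. By compactness, $C\cap C'$ meets $N$.

\smallskip\noindent
(2) \emph{If $v\to_ku$, $u\to_kw$, and $u\to_kw'$, then for each $l$ there is a link $u'$ with $w\to_lu'$ and $w'\to_lu'$.}

Otherwise separate $\{u'\mid w\to_lu'\}$ from $\{u'\mid w'\to_lu'\}$ by an $a$-local $y$. Then $[o_l]y$ holds on $w$ and $\dia{o_l}y$ fails on $w'$, contradicting $A_2$.

\smallskip\noindent
(3) \emph{There are $v_1,v_2,w\in N$ with $v\Rightarrow_1v_1\Rightarrow_2w$ and $v\Rightarrow_2v_2\Rightarrow_1w$.}

Fix $s\in S$. Consider the points reached from $v$ within $s$ by $\Rightarrow_1$ followed by $\Rightarrow_2$, and those reached in the opposite order. If these two closed sets were disjoint, a separating $b$-local $z$ would refute $A_3$. So the required triple exists within $s$. The triples of worlds representing such triples of points form a closed set, and compactness gives one within $N$.

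\smallskip
Call $w,w'\in N$ \emph{siblings} if $v\to_ku$, $u\to_kw$, and $u\to_kw'$ for some $v\in N$, link $u$, and $k$. Let $\approx$ be the equivalence relation on $N$ generated by siblings. By (3), every $v\in N$ has a $\Rightarrow_k$-successor in $N$. By (1), any two such successors have a common sibling, so they lie in one $\approx$-class $F_k(v)$. If $w$ and $w'$ are siblings, then by (2) they share an outgoing $k$-link, and by (1) this link leads to a point of $N$. Hence $F_k(w)=F_k(w')$. Thus $F_1$ and $F_2$ induce maps on $N/{\approx}$, and these commute by (3).

By $\beta_D$, every point of $N$ satisfies exactly one $\tile_t$, siblings have the same tile, and the tiles of $v$ and $F_k(v)$ are related by $D_k$. Fix a class $v_0\in N/{\approx}$. Assigning to $(k,l)$ the tile of $F_1^kF_2^l(v_0)$ tiles $\mathbb N^2$, a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:public}
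If $D$ does not tile $\mathbb N^2$, then $(\top,\gamma_D)$ is realized by a public hope update that changes only the status of $a$ and never makes $a$ faulty.
\end{lemma}

\begin{proof}
Take the triples of Lemma~\ref{lem:instances}. For $j=1,\dots,q$, define
\begin{align*}
\chi_j&:=(\hub\land s_j)\lor(\out_1\land z_j)\lor(\inn\land y_j),\\
\sel_j&:=\beta_D\land\neg\Ax(s_j,z_j,y_j)\land\neg\Diamond^{12}\textstyle\bigvee_{l<j}\sel_l.
\end{align*}
The hope update formula of $a$ is $c_a\lor\bigvee_j(\Diamond^6\sel_j\land\chi_j)$. We identify the updated states with the worlds of the given model.

Let $x\models\sel_j$. Since distance is symmetric, every world satisfying $\sel_l$ with $l\neq j$ is at distance more than $12$ from $x$. So within distance $6$ of $x$, the formula $\Diamond^6\sel_l$ holds exactly for $l=j$. As $\mathit{shape}$ holds there too, the new value of $c_a$ is there the old value of $\chi_j$. By $\mathit{shape}$ and admissibility, within distance $5$ the goals $s^\circ$ and $z^\circ$ have the old values of $s_j$ and $z_j$. Likewise, $y^\circ$ has the old value of $y_j$ at all non-hub worlds within that distance, and $\Ax$ evaluates its third argument only at such worlds. Hence $\Ax^\circ$ is false at $x$ after the update.

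Now let $x$ be any world satisfying $\beta_D$. Some $\Ax(s_j,z_j,y_j)$ fails at $x$. So either $x\models\sel_j$, or a world within distance $12$ satisfies $\sel_l$ for some $l<j$. In both cases $\Diamond^{12}\neg\Ax^\circ$ holds at $x$ after the update.\qed
\end{proof}

\begin{theorem}[Synthesis without preconditions]\label{thm:undec}
Let $n\geq2$. No decidable set of goals contains all goals of the first kind below and none of the second.
\begin{enumerate}
\item Goals $\gamma$ for which $(\top,\gamma)$ is realized by a public hope update that changes the status of only one agent and never makes her faulty.
\item Goals $\gamma$ for which there are a finite model, with only one faulty agent, and a world $w$ such that $(w,e)\not\models\gamma$ for every action $e$ of every unguarded update.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $D\mapsto\gamma_D$ is computable. By Lemmas~\ref{lem:public} and~\ref{lem:torus}, the preimage of such a set would contradict Theorem~\ref{thm:gk}.\qed
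\end{proof}

\begin{corollary}\label{cor:undec}
Let $n\geq2$. Realizability of $(\top,\gamma)$ is undecidable for public hope updates, for private hope updates, and for hope updates with factual change. This remains so if the goal is required only after one designated action, or if the update may depend on the model. No computable function of $\gamma$ bounds the modal depth needed by a realizing public hope update.
\end{corollary}

\begin{proof}
In each variant, the positive instances include the goals of the first kind in Theorem~\ref{thm:undec} and exclude those of the second. For the last claim, atoms of $\Prop$ that do not occur in $\gamma$ can be replaced by $\bot$ in a realizing update. A computable depth bound would therefore leave finitely many candidates up to equivalence, each of which can be checked using~\eqref{eq:regress}.\qed
\end{proof}

\section{Conclusions and Further Research}\label{sec:concl}

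Single-step mechanisms for repair and state recovery can be synthesized from epistemic specifications if actions may have preconditions, and with two or more agents they cannot be in general if preconditions are excluded. The proofs locate the difference. With preconditions, an outcome may be offered at some worlds and withheld at others, so partial solutions can be joined. Without them, every action must assign an outcome to every world at once. The difference is not due to the information that preconditions can convey, since Theorem~\ref{thm:guarded} includes the case $G=\A$.

We have not tried to optimize the decision procedure, and the exact complexity remains open. It would also be interesting to allow arbitrary occurrences of common knowledge and common hope in goals, and to determine when a synthesized update can be implemented by message passing among byzantine agents.

\end{document}
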